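# Optimal concentration inequalities for non-causal random fields: dimension four is critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garnier and Langhendries proved a Hoeffding-type inequality for bounded random fields that solve a non-causal equation with contraction coefficient $\rho<1$. We determine the best possible variance factor in this inequality, up to constants, jointly in $\rho$ and in the sample size $n$. It depends on an effective dimension $D$, equal to the lattice dimension when the contraction weights are centered, and to one more otherwise. For large $n$, the optimal factor is $n(1-\rho)^{-D/2}$ if $D\le3$, $n(1-\rho)^{-2}/\ln^2(1-\rho)$ if $D=4$, and $n(1-\rho)^{-2}$ if $D\ge5$. Empirical means concentrate uniformly in $\rho$ if and only if $D\ge4$, and the exact uniform rate for $D=4$ is $(\ln n)^{-1/2}$. The lower bounds come from explicit fields. The critical upper bound relies on a logarithmic improvement of McDiarmid's inequality for functions that are Lipschitz with respect to a random walk capacity.

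**Keywords:** non-causal random fields, Hoeffding's inequality, lower bounds, capacity, critical dimension.

## 1. Introduction

In statistical learning, the variance factor of a concentration inequality determines how many observations are needed before an empirical risk can be trusted. For dependent data, it also measures the price of the dependence. For a Markov chain $X_t=F(X_{t-1},\varepsilon_t)$ that contracts distances by a factor $\rho$, the usual price is $(1-\rho)^{-2}$ [5, 6].

Texts, images and maps call for models in which a variable depends on neighbors in every direction. Doukhan and Truquet [7] constructed random fields of this kind on $\mathbb Z^\kappa$, as solutions of
$$X_t=F\big((X_{t+s})_{s\in\mathcal B},\varepsilon_t\big).$$
Garnier and Langhendries [8] proved a Hoeffding-type inequality for them. In the bounded case, their variance factor has order $n(\ln n)^\kappa(1-\rho)^{-3\kappa}$.

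They also observe that practitioners avoid contracting networks, because these forget too quickly. The regime where $\rho$ is close to 1 is therefore of particular interest. How much does weak contraction really cost, and does concentration have to disappear as $\rho\to1$?

### 1.1. Our contribution

We answer both questions. We give an explicit function $\Psi(n,\rho)$ such that Hoeffding's inequality always holds with variance factor $C\Psi(n,\rho)$. For every $n$ and $\rho$, we construct a field whose statistic has variance at least $c\Psi(n,\rho)$.

Put $\xi=(1-\rho)^{-1/2}$. For large $n$, the order of $\Psi/n$ is as follows.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | $\kappa=4$ | $\kappa\ge5$ |
|---|---|---|---|---|---|
| centered weights | $\xi$ | $\xi^2$ | $\xi^3$ | $\xi^4/\ln^2\xi$ | $\xi^4$ |
| weights with a drift | $\xi^2$ | $\xi^3$ | $\xi^4/\ln^2\xi$ | $\xi^4$ | $\xi^4$ |

The usual price $\xi^4$ is thus correct only in high dimension. Causal weights have a drift, so in low dimension a symmetric non-causal equation guarantees better concentration than a causal one.

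### 1.2. Outline of the paper

Section 2 describes the model and the two extremal examples. Section 3 states the results, compares them with earlier work and applies them to model selection. Section 4 reduces the problem to functions of finitely many independent variables and improves McDiarmid's inequality for these functions. Sections 5 and 6 prove the upper and lower bounds. The appendix contains the random walk estimates.

## 2. Model

### 2.1. Some definitions and notations

**Probabilistic setting.** The state space $\mathcal X$ is a closed subset of a separable Banach space. For a random element $Y$, we write $\|Y\|_\infty$ for the essential supremum of $\|Y\|$. The innovations $\varepsilon=(\varepsilon_t)_{t\in\mathbb Z^\kappa}$ are i.i.d., with law $\mu_\varepsilon$ on a standard Borel space.

**Weights.** Fix a finite set $\mathcal B\subset\mathbb Z^\kappa\setminus\{0\}$ and a probability vector $p=(p_s)_{s\in\mathcal B}$ whose support generates the group $\mathbb Z^\kappa$. For $\rho\in[1/2,1)$, set
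$$\lambda_s=\rho p_s,\qquad \xi=(1-\rho)^{-1/2}.$$

**Effective dimension.** The drift is $v=\sum_s p_s s$. Let $\alpha=1$ if $v=0$, and $\alpha=2$ otherwise. The effective dimension is
$$D=\kappa+\alpha-1 .$$

**Constants.** The letters $c,C$ denote positive constants that depend only on $\kappa$ and $p$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

### 2.2. Local non-causal relations

Let $F$ be measurable. We consider a stationary $\mathcal X$-valued field, with marginal law $\mu_X$, such that
$$X_t=F\big((X_{t+s})_{s\in\mathcal B},\varepsilon_t\big),\qquad t\in\mathbb Z^\kappa. \tag{2.1}$$

#### 2.2.1. Hypotheses

**Contraction hypothesis $(\mathbf H_1)$.** *Whenever $Y_s,Y'_s$ ($s\in\mathcal B$) have law $\mu_X$ and $e$ has law $\mu_\varepsilon$, with any joint distribution,*
$$\|F(Y,e)-F(Y',e)\|_\infty\le\sum_{s\in\mathcal B}\lambda_s\|Y_s-Y'_s\|_\infty .$$

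**Coupling hypothesis $(\mathbf H_2)$.** *The diameter of $\mathcal X$ is at most $\mathbb V<\infty$.*

Our examples satisfy the stronger pathwise condition
$$\|F(y,e)-F(y',e)\|\le\sum_{s\in\mathcal B}\lambda_s\|y_s-y'_s\|\qquad\text{for all }y,y',e. \tag{2.2}$$
It implies each of the contraction hypotheses of [8]. Under (2.2) and $(\mathbf H_2)$, the Picard iterates converge uniformly to the unique solution of (2.1), which is stationary. Both contraction conditions remain true when $\rho$ is increased.

**Remark 2.1.** Hypothesis $(\mathbf H_1)$ is the case $m=\infty$ of the hypothesis $(\mathbf H_1^m)$ of [8], which is the form used in the proofs there. The inequality displayed in [8] for $m=\infty$ has the larger right-hand side $\rho\operatorname{diam}\mathcal X$. That inequality alone gives no concentration: on $[-1,1]$, truncating one neighbor to $[-\rho,\rho]$ satisfies it, and a constant field $\pm\rho$ with a random sign is a solution. We do not impose the additional assumption of [8] that $(\mu_X,\mu_\varepsilon)$ is stable under $F$, either in the upper bound or in the examples.

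#### 2.2.2. Examples

In both examples the innovations are uniform on $\{-1,1\}$. We write $\operatorname{clip}_m$ for the projection of $\mathbb R$ onto $[-m,m]$.

*Clipped network.* Let $\mathcal X=[-1,1]$, $a>0$, and
$$X_t=\operatorname{clip}_1\Big(\sum_{s\in\mathcal B}\lambda_sX_{t+s}+a\varepsilon_t\Big). \tag{2.3}$$
This one-layer recurrent network satisfies (2.2).

*Tree field.* Let $\mathbb W$ be the set of finite words over the support of $p$, and let $\mathcal X=\{-1,1\}^{\mathbb W}$. Draw a random word by repeatedly appending $s$ with probability $\lambda_s$ or stopping with probability $1-\rho$. Let $d(y,y')$ be the probability that $y$ and $y'$ differ at some prefix of this word, the empty and full prefixes included.

Then $(\mathcal X,d)$ is a compact metric space of diameter 1. It embeds isometrically in the separable Banach space $C(\mathcal X)$ through $y\mapsto d(y,\cdot)$. Define
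$$F\big((y_s)_s,e\big)(\emptyset)=e,\qquad F\big((y_s)_s,e\big)(s_1s_2\cdots s_j)=y_{s_1}(s_2\cdots s_j).$$
Conditioning on the first step gives (2.2) with equality. The solution is
$$X_t(s_1\cdots s_j)=\varepsilon_{t+s_1+\dots+s_j}. \tag{2.4}$$

### 2.3. Function of interest $\Phi$ and the statistic $S_{\mathcal I}$

Let $\bar{\mathcal B},\mathcal I\subset\mathbb Z^\kappa$ have cardinalities $n_{\bar B}\ge1$ and $n\ge1$. For $\Phi:\mathcal X^{\bar{\mathcal B}}\to\mathbb R$, put
$$S_{\mathcal I}=\sum_{t\in\mathcal I}\Phi\big((X_{t+s})_{s\in\bar{\mathcal B}}\big).$$

**Lipschitz hypothesis $(\mathbf H_3)$.** *For all $y,y'$, we have $|\Phi(y)-\Phi(y')|\le\sum_{s\in\bar{\mathcal B}}\|y_s-y'_s\|$.*

## 3. Main results

### 3.1. Concentration under the i.i.d. assumption

For a real random variable $Z$, let $\tau(Z)$ be the least $\tau\ge0$ such that
$$\mathbb E\,e^{s(Z-\mathbb EZ)}\le e^{s^2\tau^2/2}\qquad\text{for all }s\in\mathbb R.$$
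We call $\tau(Z)^2$ the variance factor. By Hölder's inequality, $\tau$ is a seminorm.

McDiarmid's inequality [12] concerns a function $g$ of independent variables. If changing the $i$-th variable changes $g$ by at most $o_i$, then $\tau(g)^2\le\frac14\sum_i o_i^2$.

We also use the norm $\|Z\|_{\psi_2}=\inf\{r>0:\mathbb Ee^{Z^2/r^2}\le2\}$, which is monotone in $|Z|$. There is an absolute constant $K$ such that, for every $Z$ and all centered $Z_1,\dots,Z_b$, independent or not,
$$\tau(Z)\le K\|Z\|_{\psi_2},\qquad \Big\|\max_i|Z_i|\Big\|_{\psi_2}\le K\sqrt{\ln(2b)}\,\max_i\tau(Z_i). \tag{3.1}$$
See [17, Section 2.2] and [18, Sections 2.5–2.6].

### 3.2. Optimal concentration inequality for non-causal random fields

Put $n_c=\xi^D$ and $n_*=\min(n,n_c)$, and define
$$
\Psi(n,\rho)=
\begin{cases}
n\,n_* & \text{if } D\le3,\\[4pt]
n\,n_*\,\dfrac{\ln(e\,n_c/n_*)}{\ln(e\,n_*)\,\ln(e\,n_c)} & \text{if } D=4,\\[10pt]
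n\,n_*^{4/D} & \text{if } D\ge5.
\end{cases}
$$

**Theorem 3.1 (Concentration inequality).** *Under $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_3)$, we have $\tau(S_{\mathcal I})^2\le C(n_{\bar B}\mathbb V)^2\,\Psi(n,\rho)$. In particular, for every $r>0$,*
$$\mathbb P\big(|S_{\mathcal I}-\mathbb ES_{\mathcal I}|\ge r\big)\le2\exp\Big(-\frac{c\,r^2}{(n_{\bar B}\mathbb V)^2\,\Psi(n,\rho)}\Big).$$

**Theorem 3.2 (Lower bound).** *For every $n\ge1$ and $\rho\in[1/2,1)$, there is a model satisfying (2.2), $(\mathbf H_2)$ and $(\mathbf H_3)$, with $\mathbb V=2$, $\bar{\mathcal B}=\{0\}$ and $|\mathcal I|=n$, such that*
$$\operatorname{Var}S_{\mathcal I}\ge c\,\Psi(n,\rho),\qquad \mathbb P\Big(|S_{\mathcal I}-\mathbb ES_{\mathcal I}|\ge c\sqrt{\Psi(n,\rho)}\Big)\ge c .$$
*For $D\le4$, the field is real-valued and $\Phi$ is the identity.*

**Corollary 3.1 (Expected deviation, uniformly in $\rho$).** *Take the supremum over $\rho<1$ and over all models satisfying $(\mathbf H_1)$–$(\mathbf H_3)$ with $n_{\bar B}\mathbb V\le2$ and $|\mathcal I|=n$. Then*
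$$\sup\frac{\mathbb E|S_{\mathcal I}-\mathbb ES_{\mathcal I}|}{n}\asymp
\begin{cases}1&\text{if }D\le3,\\ (\ln en)^{-1/2}&\text{if }D=4,\\ n^{2/D-1/2}&\text{if }D\ge5.\end{cases}$$

*Proof.* The supremum of $\Psi(n,\rho)/n^2$ over $\rho$ equals $1$, $1/\ln(en)$ and $n^{4/D-1}$ in the three cases. For $D=4$, use that $x/\ln(ex)$ increases on $[1,\infty)$, and let $\rho\to1$. Then apply both theorems. ∎

**Remark 3.1.** For $D\ge5$ our example is the tree field. We do not know whether a real-valued field attains the same order.

### 3.3. Comparison with other concentration inequalities

**Non-causal random fields.** Theorem 3.1 replaces the order $n(\ln n)^\kappa\xi^{6\kappa}$ of [8, Theorem 5.1] by $\Psi$. Theorem 3.2 excludes any further improvement in $n$ or $\rho$.

**Markov chains and Gibbs measures.** The order $n(1-\rho)^{-2}$ is classical for contracting chains [5, 6] and under Dobrushin's condition [10]. In our setting it follows from McDiarmid's inequality applied site by site, so we claim no novelty for the removal of $\ln n$. Our upper bound for $D\le3$ is a blocking argument of the kind used in [14]. To our knowledge, the upper bound for $D=4$ and the matching lower bounds are new.

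**Functions of i.i.d. fields.** Chazottes, Gallo and Takahashi [2] bound the variance factor of a finitary coding by the second moment of its coding volume, or by the first moment under a structural condition. Our fields need not be finitary, and for $D\ge4$ the ratio $\Psi/n$ is of smaller order than the correlation volume $n_c$. Schneider and Solecki [16] prove concentration for product metrics defined by weighted covers. Remark 4.1 explains why bounds based on blocks or covers miss the critical logarithm.

**Disordered systems.** The special role of dimension four goes back to Imry and Ma [9]. For uniformly convex random surfaces in a random field, Dario, Harel and Peled [4, Theorem 2] show that the variance of the mean height grows logarithmically in that dimension. Their upper bound sums the squared influences of single sites. For bounded fields we need an estimate that is smaller than this sum.

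**Tools.** We use McShane's extension formula [13], which Combes [3] has also applied to extend McDiarmid's inequality. The recursion of Section 4.3 resembles the concave recursions on trees of Pemantle and Peres [15]. The truncations of Section 6.3 are modeled on the proof of Frostman's lemma [11, Chapter 8].

### 3.4. Application to learning

Let $\mathcal F$ be a finite family of predictors, each with a loss $\Phi_f$ satisfying $(\mathbf H_3)$. In the completion problem of [8], $\Phi_f$ is the cost of predicting $X_t$ from its neighbors. Let $R(f)=\mathbb E\Phi_f$, and let $\tilde f$ minimize the empirical risk $R_{\rm emp}$ on $\mathcal I$.

**Corollary 3.2 (Model selection).** *Under $(\mathbf H_1)$ and $(\mathbf H_2)$,*
$$\mathbb ER(\tilde f)-\min_{\mathcal F}R\le C\,n_{\bar B}\mathbb V\,\frac{\sqrt{\Psi(n,\rho)\ln(2|\mathcal F|)}}{n}.$$
*The dependence on $n$ and $\rho$ is optimal, already for three losses.*

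*Proof.* The excess risk is at most $2\max_f|R(f)-R_{\rm emp}(f)|$. Apply Theorem 3.1 and (3.1).

For optimality, take $\Phi$ and $c$ from Theorem 3.2, and put $\delta=c\sqrt\Psi/(2n)$. Consider the losses $0$ and $\delta\pm(\Phi-\mathbb E\Phi)$. With probability at least $c$, one of the last two has negative empirical risk, and the excess risk is then $\delta$. ∎

## 4. Approximation

### 4.1. Notations

**Cells.** Use orthonormal coordinates on $\mathbb R^\kappa$, with the first axis pointing along $v$ if $v\ne0$. Set
$$N(u)=\max\big(|u_1|^{1/\alpha},|u_2|,\dots,|u_\kappa|\big),\qquad \mathcal V(r)=\{u\in\mathbb Z^\kappa:N(u)\le r\}.$$
The function $N$ is subadditive, and distances between sites refer to it. We have $|\mathcal V(r)|\asymp r^D$ for $r\ge1$.

For $\ell\ge1$, tile $\mathbb R^\kappa$ by the grid of translates of $[0,\ell^\alpha)\times[0,\ell)^{\kappa-1}$. The traces of the tiles on $\mathbb Z^\kappa$ are the *cells of scale $\ell$*, and they form the family $\mathcal Q_\ell$. Empty cells contribute zero to all sums. We use three elementary facts:

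- A cell has at most $C\ell^D$ points, and at least $c\ell^D$ points when $\ell$ is large.
- A ball of radius $r$ meets at most $C(1+r/\ell)^D$ cells.
- For an integer $b$, a cell of scale $b\ell$ is the union of $b^D$ cells of scale $\ell$.

**Killed walk.** Consider the walk that at each step moves by $s$ with probability $\lambda_s$, and dies with probability $1-\rho$. Let $G(u)$ be its expected number of visits to $u$ when started from $0$. Then $\sum_uG(u)=\xi^2$.

Let $h_A(t)$ be the probability that the walk started from $t$ visits $A$, time zero included. For finite $A$ and $u\in A$, let $e_A(u)$ be the probability that the walk started from $u$ never returns to $A$. Decomposing at the last visit gives
$$h_A(t)=\sum_{u\in A}G(u-t)\,e_A(u),\qquad \operatorname{Cap}A:=\sum_{u\in A}e_A(u)=\xi^{-2}\sum_th_A(t). \tag{4.1}$$
Hence the capacity is monotone and subadditive, and $\operatorname{Cap}A\le|A|$.

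**Lemma 4.1.** *The following estimates hold.*

*(a) For every $t$, $\sum_{Q\in\mathcal Q_\xi}h_Q(t)\le C$. For every $Q\in\mathcal Q_\xi$, $\sum_th_Q(t)\le C\xi^D$. There is a constant $K_1$ with $\sum_{u\in\mathcal V(K_1\xi)}G(u)\ge\xi^2/2$.*

*(b) If $D\ge3$, then $G(u)\le C(1+N(u))^{2-D}e^{-c_1N(u)/\xi}$ for a constant $c_1>0$.*

*(c) For each $\delta\in(0,1]$ there are $c_\delta,\ell_\delta>0$, independent of $\rho$, such that $G(u)\ge c_\delta\ell^{2-D}$ whenever*
$$\ell_\delta\le\ell\le\xi,\qquad \delta\ell^\alpha\le u_1\le2\ell^\alpha,\qquad |u_i|\le\ell\quad(i\ge2).$$

*(d) The Fourier transform of $G$ satisfies $|\widehat G(\theta)|\asymp(\xi^{-2}+N(\theta)^2)^{-1}$ on the standard cube $[-\pi,\pi]^\kappa$.*

These standard estimates are proved in Appendix A.

**Lemma 4.2.** *Let $A,A'$ be finite, with $G(u'-u)\ge\gamma$ for all $u\in A$ and $u'\in A'$. Then*
$$\operatorname{Cap}(A\cup A')\le\operatorname{Cap}A+\operatorname{Cap}A'-\gamma\operatorname{Cap}A\operatorname{Cap}A'.$$

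*Proof.* By (4.1), $h_{A'}\ge\gamma\operatorname{Cap}A'$ on $A$. The probability of visiting both sets is $h_A+h_{A'}-h_{A\cup A'}$. By the strong Markov property, it is at least $\gamma h_A\operatorname{Cap}A'$. Sum over the starting point and use (4.1). ∎

### 4.2. Approximation of $S_{\mathcal I}$

For two configurations, write $\Delta(x,y)=\{u:x_u\ne y_u\}$. Put
$$w_t=\frac{|\{s\in\bar{\mathcal B}:t-s\in\mathcal I\}|}{n_{\bar B}},\qquad\text{so that}\quad 0\le w_t\le1,\quad\sum_tw_t=n .$$

**Lemma 4.3.** *Assume $(\mathbf H_1)$–$(\mathbf H_3)$. Then $S_{\mathcal I}/(n_{\bar B}\mathbb V)$ is a limit, almost surely and in $L^1$, of functions $g$ of finitely many i.i.d. finite-valued variables indexed by sites, such that*
$$|g(x)-g(y)|\le\sum_tw_t\,h_{\Delta(x,y)}(t)\qquad\text{for all }x,y. \tag{4.2}$$

*Proof.* Let $(X',\varepsilon')$ be a copy of $(X,\varepsilon)$ with $\varepsilon'=\varepsilon$ outside a fixed finite set $A$. The numbers $\delta_t=\|X_t-X'_t\|_\infty$ are at most $\mathbb V$, and $\delta_t\le\sum_s\lambda_s\delta_{t+s}$ for $t\notin A$. The function $\mathbb Vh_A$ equals $\mathbb V$ on $A$ and satisfies the latter relation with equality outside $A$. Therefore
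$$\sup_t\big(\delta_t-\mathbb Vh_A(t)\big)_+\le\rho\,\sup_t\big(\delta_t-\mathbb Vh_A(t)\big)_+ ,$$
which gives $\delta_t\le\mathbb Vh_A(t)$.

Take first $A=\emptyset$, with $X'$ conditionally independent of $X$ given $\varepsilon$. Then $X=X'$, so $X$ is a function of $\varepsilon$. Next let $\varepsilon^A$ be obtained by resampling $\varepsilon$ on $A$. By $(\mathbf H_3)$,
$$|S_{\mathcal I}(\varepsilon)-S_{\mathcal I}(\varepsilon^A)|\le n_{\bar B}\mathbb V\sum_tw_th_A(t)\qquad\text{almost surely.} \tag{4.3}$$

Choose a finite set $\Lambda$ of sites and a finite partition of the innovation space, and discard its null classes. Let $\pi(\varepsilon)$ record the class of $\varepsilon_u$ for each $u\in\Lambda$, and put
$$g(x)=\frac{\mathbb E[S_{\mathcal I}\mid\pi(\varepsilon)=x]}{n_{\bar B}\mathbb V}.$$
For $A=\Delta(x,y)$, the event $\{\pi(\varepsilon)=x,\ \pi(\varepsilon^A)=y\}$ has positive probability. Given this event, $\varepsilon$ and $\varepsilon^A$ have the laws of $\varepsilon$ given $\pi(\varepsilon)=x$ and given $\pi(\varepsilon)=y$, respectively. So (4.3) implies (4.2).

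Finally, let $\Lambda$ increase to $\mathbb Z^\kappa$ and refine the partitions so that they generate the Borel sets. Martingale convergence concludes the proof. ∎

### 4.3. An improvement of McDiarmid's inequality

**Definition 4.1.** For a finite set $A\subset\mathbb Z^\kappa$, let $T(A)$ be the supremum of $\tau(g)$ over all i.i.d. finite-valued variables indexed by $A$ and all functions $g$ of them satisfying
$$|g(x)-g(y)|\le\operatorname{Cap}\Delta(x,y)\qquad\text{for all }x,y. \tag{4.4}$$

**Lemma 4.4.** *Let $g$ be a function of i.i.d. finite-valued variables indexed by a finite disjoint union $\bigcup_iA_i$ of finite sets. Suppose that $|g(x)-g(y)|\le a_i\operatorname{Cap}\Delta(x,y)$ whenever $\Delta(x,y)\subset A_i$. Then*
$$\tau(g)^2\le\sum_ia_i^2\,T(A_i)^2 .$$
*Moreover, $T^2$ is monotone and subadditive, and $T(A)^2\le|A|/4$.*

*Proof.* Reveal the blocks one at a time. Given the earlier blocks, the $i$-th martingale increment is a centered function of block $i$ that is $a_i$-Lipschitz for the capacity. Its conditional Laplace transform at $s$ is therefore at most $\exp(s^2a_i^2T(A_i)^2/2)$. Multiplying these bounds proves the inequality.

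Monotonicity of $T$ follows from that of the capacity. Subadditivity then follows by taking $a_i=1$. Finally, $T(\{u\})\le1/2$ by Hoeffding's lemma. ∎

The next lemma is the main step. When two configurations differ in two separated places, Lemma 4.2 gives a quadratic gain. This gain allows us to multiply $g$ by $1+\eta$ and still stay close to a function covered by Lemma 4.4.

Fix an integer $b\ge2$ with $K^2\sqrt{2\ln(2b)/b}\le1/2$, where $K$ comes from (3.1).

**Lemma 4.5.** *Let $A$ be the disjoint union of finite sets $A_1,\dots,A_b$, and let $\sigma,\gamma>0$. Suppose that $T(A_i)^2\le\sigma^2/b$ for all $i$, and that*
$$G(u'-u)\ge\gamma\qquad\text{for }u\in A_i,\ u'\in A_j,\ j\ge i+2 .$$
*Then, with $\eta=\gamma\sigma/(4K)$,*
$$T(A)\le\sigma\Big(1-\frac{\eta}{4(1+\eta)}\Big).$$

*Proof.* Let $g$ satisfy (4.4), and put $A_{b+1}=\emptyset$. Let $g_i$ be the average of $g$ over the coordinates in $A_i\cup A_{i+1}$, and set
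$$M=\max_{1\le i\le b}|g-g_i| .$$
Each $g-g_i$ is centered given the other coordinates, so $\tau(g-g_i)\le T(A_i\cup A_{i+1})\le\sigma\sqrt{2/b}$. By (3.1) and the choice of $b$,
$$K\|M\|_{\psi_2}\le\sigma/2. \tag{4.5}$$

*Step 1: the quadratic gain.* Fix $x,y$, write $\Delta=\Delta(x,y)$, and put
$$\bar d(x,y)=\sum_i\operatorname{Cap}(\Delta\cap A_i),\qquad z=\big(|g(x)-g(y)|-M(x)-M(y)\big)_+ .$$
We claim that
$$|g(x)-g(y)|\le\bar d(x,y)-\gamma z^2/4. \tag{4.6}$$
For $z=0$ this is subadditivity, so suppose $z>0$. Let $\Delta_{\le i}$ and $\Delta_{\ge i}$ be the parts of $\Delta$ in the blocks of index at most $i$ and at least $i$. For every $i$,
$$z\le|g_i(x)-g_i(y)|\le\operatorname{Cap}\Delta_{\le i-1}+\operatorname{Cap}\Delta_{\ge i+2}.$$
Since $\operatorname{Cap}\Delta\ge z$, there is a first $i$ with $\operatorname{Cap}\Delta_{\le i}\ge z/2$. For this $i$, the last display gives $\operatorname{Cap}\Delta_{\ge i+2}\ge z/2$. Apply Lemma 4.2 to $\Delta_{\le i}$ and $\Delta_{\ge i+2}$, and then use subadditivity. We obtain $\operatorname{Cap}\Delta\le\bar d(x,y)-\gamma z^2/4$, which proves (4.6).

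*Step 2: dilation.* Put $r=\eta M+\eta^2/(2\gamma)$. We have $|g(x)-g(y)|\le z+M(x)+M(y)$ and $\eta z-\gamma z^2/4\le\eta^2/\gamma$. With (4.6), this gives
$$(1+\eta)|g(x)-g(y)|\le\bar d(x,y)+r(x)+r(y). \tag{4.7}$$
Define
$$\tilde g(x)=\min_y\big\{(1+\eta)g(y)+r(y)+\bar d(x,y)\big\}.$$
As $\bar d$ is a pseudometric, $\tilde g$ is 1-Lipschitz for $\bar d$. Lemma 4.4 gives $\tau(\tilde g)\le\sigma$.

The choice $y=x$ shows that $\tilde g\le(1+\eta)g+r$, and (4.7) shows that $\tilde g\ge(1+\eta)g-r$. Using (3.1), (4.5) and $\|1\|_{\psi_2}\le2$, we conclude that
$$(1+\eta)\tau(g)\le\sigma+K\|r\|_{\psi_2}\le\sigma+\frac{\eta\sigma}2+\frac{K\eta^2}{\gamma}=\sigma\Big(1+\frac{3\eta}4\Big).\qquad∎$$

**Theorem 4.1 (Critical dimension).** *If $D=4$ and $1\le\ell\le\xi$, then every $Q\in\mathcal Q_\ell$ satisfies*
$$T(Q)\le\frac{C\,\ell^2}{\ln(e\ell)} .$$

*Proof.* Put $\phi_k=b^{-2k}\sup\{T(Q):Q\in\mathcal Q_{b^k}\}$. By Lemma 4.4, $0<\phi_k\le C$.

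Let $\ell=b^{k+1}$, with $\ell_{1/b}\le\ell\le\xi$. Cut a cell of scale $\ell$ into $b$ slabs of thickness $\ell^\alpha/b$, ordered along the first axis. Each slab consists of $b^3$ cells of scale $b^k$. By Lemma 4.4 and Lemma 4.1(c), we may apply Lemma 4.5 with
$$\sigma=\ell^2\phi_k,\qquad\gamma=c_{1/b}\,\ell^{-2}.$$
The powers of $\ell$ cancel in $\eta$, so $\phi_{k+1}\le\phi_k(1-c\phi_k)$. Hence $1/\phi_{k+1}\ge1/\phi_k+c$, and $\phi_k\le C/(k+1)$ as long as $b^k\le\xi$.

For general $\ell$, choose $k$ with $b^k\le\ell<b^{k+1}$, and cover $Q$ by at most $C$ cells of scale $b^k$. ∎

**Remark 4.1.** When $D=4$, summing (4.1) over $t\in A$ and using Lemma 4.1(b) gives $(\operatorname{Cap}A)^2\ge c|A|$ for every finite $A$. So if sets $A_i$ cover each point of $Q$ at least $k$ times, then $k^{-1}\sum_i(\operatorname{Cap}A_i)^2\ge c|Q|$. No choice of blocks or covers in McDiarmid's inequality yields Theorem 4.1.

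## 5. Concentration inequalities for $S_{\mathcal I}$

We now prove Theorem 3.1. By Lemma 4.3 and Fatou's lemma, it suffices to show that (4.2) implies $\tau(g)^2\le C\Psi$. Put
$$U(u)=\sum_tw_t\,G(u-t).$$
By (4.1), the right-hand side of (4.2) is at most $(\max_\Delta U)\operatorname{Cap}\Delta$. Lemma 4.4 then gives, for every partition $\mathcal P$ of $\mathbb Z^\kappa$ into finite sets,
$$\tau(g)^2\le\sum_{A\in\mathcal P}\big(\max_AU\big)^2\,T(A)^2. \tag{5.1}$$

### 5.1. Non-critical dimensions

Let $D\le3$. Changing the variables in a cell $Q\in\mathcal Q_\xi$ changes $g$ by at most $o_Q=\sum_tw_th_Q(t)$. By Lemma 4.1(a), $o_Q\le Cn_*$ and $\sum_Qo_Q\le Cn$. McDiarmid's inequality gives $\tau(g)^2\le Cnn_*$.

Let $D\ge5$. The partition into singletons gives $\tau(g)\le\|U\|_2/2$. By Young's inequality, $\|U\|_2\le\sqrt n\,\xi^2$. With $L=n^{1/D}$, Young's inequality and Lemma 4.1(b) also give
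$$\|U\|_2\le\sqrt n\,\|G\mathbf 1_{N\le L}\|_1+n\,\|G\mathbf 1_{N>L}\|_2\le C\sqrt n\,L^2+Cn\,L^{2-D/2}\le C\sqrt n\,L^2 .$$
Hence $\tau(g)^2\le Cnn_*^{4/D}$.

### 5.2. The critical dimension

Let $D=4$. We apply (5.1) to the level sets of $U$.

We have $U\le\xi^2$. Splitting the sum that defines $U$ at distance $n^{1/4}$ also gives $U\le C\sqrt n$. Fix $C_1$ such that $U\le C_1\sqrt n$ and $G(u)\le C_1(1+N(u))^{-2}$. For $1\le R\le\xi$, set
$$A(R)=\{u:U(u)>2C_1nR^{-2}\},\qquad G_R(u)=(1+N(u))^{-2}e^{-c_1N(u)/R}.$$
The sets $A(R)$ increase with $R$, and they are empty for $R\le n^{1/4}$.

We first note that, for every $t$,
$$\sum_{Q\in\mathcal Q_{\sqrt R}}\ \max_{u\in Q}G_R(u-t)\le C. \tag{5.2}$$
Indeed, at most $C$ cells lie within distance $\sqrt R$ of $t$, and each contributes at most 1. At most $C2^{4i}$ cells lie at a distance between $2^i\sqrt R$ and $2^{i+1}\sqrt R$. Together they contribute at most $C4^iR^{-1}\exp(-c_12^i/\sqrt R)$, and the sum of these terms over $i\ge0$ is bounded.

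Since $G\le CG_R+C_1R^{-2}$, every $u\in A(R)$ satisfies $\sum_tw_tG_R(u-t)\ge cnR^{-2}$. By (5.2), the set $A(R)$ therefore meets at most $CR^2$ cells of scale $\sqrt R$. Theorem 4.1 and the subadditivity of $T^2$ give
$$T(A(R))^2\le\frac{CR^4}{\ln^2(eR)}. \tag{5.3}$$

Let $J=\lfloor\log_2\xi\rfloor$. Our partition has two kinds of blocks.

The first blocks are the sets $A(2^j)\setminus A(2^{j-1})$ for $1\le j\le J$. On the $j$-th of them, $U\le Cn4^{-j}$, so by (5.3) it contributes at most $Cn^2/j^2$ to (5.1). These blocks are empty for $j<j_0$, where $j_0\ge1$ is the least integer with $2^{j_0}>n^{1/4}$. If $j_0\le J$, then $n<n_c$ and their total contribution is at most
$$Cn^2\sum_{j=j_0}^J\frac1{j^2}\le Cn^2\,\frac{J+1-j_0}{j_0(J+1)}\le C\Psi .$$

The other blocks are the sets $Q\setminus A(2^J)$ with $Q\in\mathcal Q_{\sqrt\xi}$. On them,
$$U\le C\min(n\xi^{-2},\xi^2)=Cn_*\xi^{-2}.$$
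Moreover, $\sum_Q\max_QU\le Cn$, by (5.2) and the bound $G\le CG_\xi$. By Theorem 4.1, these blocks contribute at most
$$C\,n_*\xi^{-2}\cdot n\cdot\frac{\xi^2}{\ln^2(e\xi)}\le C\Psi .$$
This proves Theorem 3.1. ∎

## 6. Lower bounds for $S_{\mathcal I}$

### 6.1. Reductions

Only the variance bound of Theorem 3.2 needs a proof. Indeed, Theorem 3.1 bounds the centered fourth moment by $C\Psi^2$, and the Paley–Zygmund inequality then gives the probability bound.

We may assume that $n_*$ exceeds any fixed constant. Otherwise $\Psi\le Cn$, and $X_t=\varepsilon_t$ is a suitable example.

Fix $K_0$ such that $|\mathcal V(K_0n^{1/D})|\ge n$ for all $n$, and let $\mathcal I$ consist of $n$ points of this ball. Put $\beta(u)=\mathbb E[\Phi(X_0)\varepsilon_u]$. Bessel's inequality gives
$$\operatorname{Var}S_{\mathcal I}\ge\sum_u\Big(\sum_{t\in\mathcal I}\beta(u-t)\Big)^2 .$$
In both constructions $\Phi(X_0)$ is a nondecreasing function of $\varepsilon$, so $\beta\ge0$. If $r\le Cn^{1/D}$, the set $\mathcal I+\mathcal V(r)$ has at most $Cn$ points. The Cauchy–Schwarz inequality on this set yields
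$$\operatorname{Var}S_{\mathcal I}\ge c\,n\Big(\sum_{u\in\mathcal V(r)}\beta(u)\Big)^2. \tag{6.1}$$

### 6.2. Dimensions $D\le4$

We use the clipped network (2.3), with $\Phi$ the identity and
$$a=a_0\,\xi^{D/2-2}\quad\text{if }D\le3,\qquad a=\frac{a_0}{\ln(e\xi)}\quad\text{if }D=4 .$$
Here $a_0$ is a small constant. The Picard iterates started from zero are nondecreasing in $\varepsilon$, and hence so is $X$.

We compare $X$ with the linear field $Y_t=\sum_uG(u-t)\varepsilon_u$, which solves $Y_t=\sum_s\lambda_sY_{t+s}+\varepsilon_t$.

**Lemma 6.1.** *For all sufficiently small $a_0$, with $C$ independent of $a_0$,*
$$\|X_0-aY_0\|_2\le C\,a_0\,a\,\xi^{2-D/2}.$$

*Proof.* For real $x,y$, we have $|\operatorname{clip}_1x-y|\le\max\{|x-y|,(|y|-1)_+\}$. So $\delta_t=|X_t-aY_t|$ satisfies
$$\delta_t\le\max\Big\{\sum_s\lambda_s\delta_{t+s},\ (a|Y_t|-1)_+\Big\}.$$
Put
$$\zeta_Q=\max_{t\in Q}(a|Y_t|-1)_+,\qquad H=\sum_{Q\in\mathcal Q_\xi}\zeta_Qh_Q .$$
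Then $H(t)\ge\sum_s\lambda_sH(t+s)$ and $H(t)\ge(a|Y_t|-1)_+$. It follows that $\sup(\delta-H)_+\le\rho\sup(\delta-H)_+$. Since $\delta$ is bounded, $\delta\le H$. Lemma 4.1(a) now gives
$$\|X_0-aY_0\|_2\le C\sup_{Q\in\mathcal Q_\xi}\|\zeta_Q\|_2 .$$

To bound $\zeta_Q$, recall that a linear combination of independent uniform signs has $\tau^2$ equal to its variance. We estimate these variances by Parseval's identity and Lemma 4.1(d). The set $\{\theta:N(\theta)\le r\}$ has volume $2^\kappa r^D$.

*Case $D\le3$.* For $q\in\{0,1/2\}$, scaling gives
$$\int_{\mathbb R^\kappa}\frac{N(\theta)^q\,d\theta}{(\xi^{-2}+N(\theta)^2)^2}\le C\xi^{4-D-q}.$$
Also $|e^{i\theta\cdot u}-1|\le C(N(\theta)N(u))^{1/4}$. Therefore
$$\tau(Y_t)\le C\xi^{2-D/2},\qquad\tau(Y_t-Y_{t'})\le C\xi^{2-D/2}\big(N(t-t')/\xi\big)^{1/4}.$$
For the metric $(N/\xi)^{1/4}$, a cell of scale $\xi$ is covered by $Cr^{-4D}$ balls of radius $r\le1$. Dudley's entropy bound [17, Corollary 2.2.5] gives
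$$\Big\|\max_{t\in Q}|Y_t|\Big\|_{\psi_2}\le C\xi^{2-D/2}\Big(1+\int_0^1\sqrt{\ln(Cr^{-4D})}\,dr\Big)\le C\xi^{2-D/2}.$$
As $\zeta_Q\le a^2\max_Q|Y|^2$, we get $\|\zeta_Q\|_2\le Ca_0^2$, which is the required bound.

*Case $D=4$.* Here $\operatorname{Var}Y_t\le C\ln(e\xi)$, so $\tau(aY_t)^2\le\sigma^2:=Ca_0^2/\ln(e\xi)$. Integrating the Gaussian tail bound gives
$$\mathbb E(a|Y_t|-1)_+^2\le4\sigma^2e^{-1/(2\sigma^2)}.$$
For small $a_0$, we have $e^{-1/(4\sigma^2)}\le\min(\xi^{-4},4\sigma^2)$. Summing over the at most $C\xi^4$ sites of $Q$ gives $\mathbb E\zeta_Q^2\le C\sigma^4$. Thus $\|\zeta_Q\|_2\le Ca_0a$. ∎

*Proof of Theorem 3.2 for $D\le4$.* Suppose first that $n\ge\xi^D$. By Bessel's inequality, $\|\beta-aG\|_2\le\|X_0-aY_0\|_2$. Lemmas 4.1(a) and 6.1, with the Cauchy–Schwarz inequality, give
$$\sum_{u\in\mathcal V(K_1\xi)}\beta(u)\ge\frac{a\xi^2}2-Ca_0a\xi^2\ge\frac{a\xi^2}4$$
once $a_0$ is fixed small enough. By (6.1), $\operatorname{Var}S_{\mathcal I}\ge cna^2\xi^4\ge c\Psi$.

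A model built for a smaller value of $\rho$ is still admissible. If $D\le3$ and $n<\xi^D$, we decrease $\rho$ until $\xi^D=n$. This leaves $\Psi$ unchanged, and the previous case applies.

There remains the case $D=4$ and $n<\xi^4$. If $\xi^4>n^2$, we decrease $\rho$ until $\xi^4=n^2$, which divides $\Psi$ by at most 2. So assume $n<\xi^4\le n^2$.

For $N(\theta)\le cn^{-1/4}$ with $c$ small, we have $|\sum_{t\in\mathcal I}e^{i\theta\cdot t}|\ge n/2$. Parseval's identity gives
$$\operatorname{Var}\sum_{t\in\mathcal I}Y_t\ge cn^2\int_0^{cn^{-1/4}}\frac{r^3\,dr}{(\xi^{-2}+r^2)^2}\ge cn^2\ln(e\xi^4/n).$$
By Lemma 6.1, $\|S_{\mathcal I}-a\sum_{t\in\mathcal I}Y_t\|_2\le Ca_0an$. For small $a_0$, the triangle inequality yields
$$\operatorname{Var}S_{\mathcal I}\ge c\,a^2n^2\ln(e\xi^4/n)\ge c\Psi,$$
because $\ln(e\xi)\asymp\ln(en)$ in this range. ∎

### 6.3. Dimensions $D\ge5$

We use the tree field. By (2.4), two innovation configurations $x,y$ produce values of $X_0$ at distance exactly $h_{\Delta(x,y)}(0)$. McShane's theorem extends a real 1-Lipschitz function from a subset of a metric space to the whole space. Hence any $f$ with
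$$|f(x)-f(y)|\le h_{\Delta(x,y)}(0) \tag{6.2}$$
can be written as $f(\varepsilon)=\Phi(X_0)$, where $\Phi$ satisfies $(\mathbf H_3)$. We build $f$ by truncating a sum of innovations at every scale.

Choose $\ell=2^k$ with $\ell\le n_*^{1/D}<2\ell$, so that $\ell\le\xi$. Let $Q^+$ be the cell given by the tile $[\ell^\alpha,2\ell^\alpha)\times[0,\ell)^{\kappa-1}$. Put
$$m_j=m_0\,2^{j(D/2+1/4)},$$
where $m_0$ is a large constant, at least the number of points in any cell of scale 1.

For a cell $Q\subset Q^+$ of scale 1, let $g_Q(x)=\sum_{u\in Q}x_u$. For a cell of scale $2^j$ with $1\le j\le k$, let
$$\Sigma_Q=\sum_{Q'}g_{Q'},\qquad g_Q=\operatorname{clip}_{m_j}\Sigma_Q,$$
where $Q'$ runs over its subcells of scale $2^{j-1}$. All these functions are odd and nondecreasing. Write $g=g_{Q^+}$ and $Z=\sum_{u\in Q^+}\varepsilon_u$.

**Lemma 6.2.** *If $m_0$ is a sufficiently large constant, then $\mathbb E[g(\varepsilon)Z]\ge|Q^+|/2$.*

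*Proof.* The bounds $\mathbb Eg_Q^2\le|Q|$ and $\mathbb Eg_Q^4\le3|Q|^2$ hold at scale 1. They are preserved by sums of independent centered variables and by clipping. In particular, $\mathbb E\Sigma_Q^4\le3|Q|^2$ at every scale.

The difference $g-Z$ is the sum of the errors $g_Q-\Sigma_Q$ over all subcells of scales $2,\dots,2^k$. At a given scale $2^j$, these errors are independent and centered, and $|g_Q-\Sigma_Q|\le\Sigma_Q^2/m_j$. The second moment of their sum is thus at most
$$3m_j^{-2}\sum_Q|Q|^2\le Cm_0^{-2}\,2^{-j/2}\,|Q^+| .$$
Summing the $L^2$ norms over $j$ gives $\|g-Z\|_2\le Cm_0^{-1}|Q^+|^{1/2}\le\frac12\|Z\|_2$. The Cauchy–Schwarz inequality concludes the proof. ∎

**Lemma 6.3.** *For all $x,y$, we have $|g(x)-g(y)|\le C\ell^{D-2}\,h_{\Delta(x,y)}(0)$.*

*Proof.* As $g$ is nondecreasing, we may replace $(x,y)$ by $(x\vee y,x\wedge y)$ and assume $x\ge y$. For each subcell $Q$ of scale at least 2, there is $\chi_Q\in[0,1]$ such that
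$$g_Q(x)-g_Q(y)=\chi_Q\big(\Sigma_Q(x)-\Sigma_Q(y)\big).$$
Define a nonnegative measure, carried by $\Delta(x,y)\cap Q^+$, by
$$\nu(u)=(x_u-y_u)\prod_{Q\ni u}\chi_Q ,$$
where the product runs over the scales $2,\dots,2^k$.

By induction on the scale, $\nu(Q)$ equals $g_Q(x)-g_Q(y)$ times the product of the $\chi$'s of the strict ancestors of $Q$. Hence $\nu(Q^+)=g(x)-g(y)$, and $\nu(Q)\le2m_j$ for every subcell of scale $2^j$. So every ball of radius $2^j$ has mass at most $Cm_j$. This also holds for $j>k$, since the total mass is at most $2m_k$.

Let $V(t)=\sum_uG(u-t)\nu(u)$. By Lemma 4.1(b), and because $D\ge5$,
$$V(t)\le C\sum_{j\ge0}2^{j(2-D)}m_j\le C\sum_{j\ge0}2^{-j/4}\le C .$$
The strong Markov property at the first visit to $\Delta(x,y)$ gives $V(0)\le Ch_{\Delta(x,y)}(0)$. On the other hand, Lemma 4.1(c) gives $V(0)\ge c\ell^{2-D}\nu(Q^+)$. ∎

*Proof of Theorem 3.2 for $D\ge5$.* By Lemma 6.3, the function $f=c\ell^{2-D}g$ satisfies (6.2) for a small constant $c$. Since $Q^+\subset\mathcal V(2\ell)$, Lemma 6.2 gives
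$$\sum_{u\in\mathcal V(2\ell)}\beta(u)\ge c\,\ell^{2-D}|Q^+|\ge c\,\ell^2 .$$
By (6.1), $\operatorname{Var}S_{\mathcal I}\ge cn\ell^4\ge c\Psi$. ∎

## Appendix A. Proof of Lemma 4.1

**Proof of (a).** We show that the killed walk started from 0 satisfies
$$\mathbb P\big(\text{it reaches }\{N\ge r\}\big)\le Ce^{-cr/\xi}. \tag{A.1}$$
We may assume that $r/\xi$ is large. Put $j=\lceil r\xi\rceil$. The walk survives $j$ steps with probability $\rho^j\le e^{-r/\xi}$.

Let $W$ be the walk with step law $p$ and no killing. For $i\le j$ we have $|iv|\le r^2/2$, so $N(W_i)\ge r$ forces $|W_i-iv|\ge r$. By Hoeffding's maximal inequality, this happens for some $i\le j$ with probability at most $Ce^{-cr^2/j}$. This proves (A.1).

It follows that $h_Q(t)\le C\exp(-c\operatorname{dist}(t,Q)/\xi)$. Summing over $Q$ or over $t$ gives the first two claims. The third follows from (A.1), because $\xi^{-2}G$ is the law of the last position of the walk.

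**The lazy walk.** Let $q=(\delta_0+p)/2$. Comparing Fourier transforms shows that
$$G=\frac1{1+\rho}\sum_{j\ge0}\Big(\frac{2\rho}{1+\rho}\Big)^jq^{*j}. \tag{A.2}$$
The support of $q$ contains 0 and generates $\mathbb Z^\kappa$. The local limit theorem [1, Theorem 22.1] therefore gives a nondegenerate centered Gaussian density $\varphi$ such that
$$\sup_u\Big|j^{\kappa/2}q^{*j}(u)-\varphi\Big(\frac{u-jv/2}{\sqrt j}\Big)\Big|\longrightarrow0\qquad(j\to\infty). \tag{A.3}$$
In particular $q^{*j}\le Cj^{-\kappa/2}$. If a walk of $j$ steps ends at $u$, one of its two halves deviates from its mean by at least $|u-jv/2|/2$. Apply Hoeffding's inequality to that half and the uniform bound to the other. This gives
$$q^{*j}(u)\le Cj^{-\kappa/2}\exp\big(-c|u-jv/2|^2/j\big),\qquad j\ge1. \tag{A.4}$$

**Proof of (b).** Let $r=N(u)$, and consider the range $4^i\le j<4^{i+1}$. Write the exponential in (A.4) as a product of two equal factors.

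The sum of the first factor over this range is at most $C4^i$ if $v=0$. If $v\ne0$, it is a Gaussian sum in the direction of $v$ and is at most $C2^i$. In both cases the bound is $C2^{i(3-\alpha)}$.

The second factor is at most $Ce^{-cr^2/4^i}$. This is trivial if $r\le2$ or if $j|v|>r^2$. Otherwise it follows from $|u-jv/2|\ge r$.

Since $3-\alpha-\kappa=2-D$, we obtain from (A.2)
$$G(u)\le\mathbf 1_{u=0}+C\sum_{i\ge0}2^{i(2-D)}e^{-cr^2/4^i}\le C(1+r)^{2-D}.$$
For large $r$, stop the killed walk when it first reaches $\{N\ge r/2\}$. It is then at distance at least $r/3$ from $u$. The strong Markov property and (A.1) supply the factor $e^{-c_1r/\xi}$.

**Proof of (c).** In (A.2), keep the integers $j\in[\ell^2,2\ell^2]$ if $v=0$, and those with $|j-2u_1/|v||\le\ell$ otherwise. There are at least $c\ell^{3-\alpha}$ of them. For large $\ell$, and with constants depending on $\delta$, each satisfies $j\asymp\ell^2$ and $|u-jv/2|\le C\sqrt j$.

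By (A.3), $q^{*j}(u)\ge c\ell^{-\kappa}$. Since $\ell\le\xi$, we also have $(2\rho/(1+\rho))^j\ge\rho^j\ge e^{-2j/\xi^2}\ge c$. Summing over $j$ proves the claim.

**Proof of (d).** We have $1/\widehat G=1-\rho\widehat p$. As the support of $p$ generates $\mathbb Z^\kappa$, the real part satisfies
$$1-\rho+\rho\sum_sp_s\big(1-\cos(\theta\cdot s)\big)\asymp\xi^{-2}+|\theta|^2 .$$
The imaginary part is $-\rho\,\theta\cdot v+O(|\theta|^3)$. Hence
$$|1-\rho\widehat p(\theta)|\asymp\xi^{-2}+|\theta|^2+|\theta\cdot v|\asymp\xi^{-2}+N(\theta)^2.\qquad∎$$
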